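# Global Posterior Geometry and Sharp Mixing Times of Geometric MCMC for Elliptic Coefficient Inversion

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric Markov chain Monte Carlo (MCMC) explores a posterior using local information: gradients and Gauss–Newton Hessians. We determine whether this information suffices, and how much it saves, for coefficient inversion in a nonlinear diffusion–reaction equation in two or three dimensions with finitely many averaged observations. We prove that the parameter-to-observable map is a submersion onto an explicit convex set, and that the coefficients fitting any attainable data form a contractible set. No smallness or log-concavity assumption is needed. Consequently, the posterior satisfies a weak Poincaré inequality in the Gauss–Newton metric, with constants independent of the noise level $\sigma$. We then find sharp warm-start mixing times as $\sigma\to0$. At the largest step sizes with nonvanishing acceptance rate, preconditioned Crank–Nicolson (pCN) and the manifold Metropolis-adjusted Langevin algorithm (mMALA) both need $\Theta(\sigma^{-2})$ steps, for any fixed number of observations. Multiplying the Hessian in the mMALA proposal by the step size reduces this to $\Theta(\sigma^{-1})$ at the same cost per step.

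**Keywords:** Bayesian inverse problem, geometric MCMC, mixing time, small-noise limit, homogenization

## 1 Introduction

### 1.1 Local geometry and global exploration in Bayesian inverse problems

When a coefficient field is inferred from finitely many accurate measurements, the posterior concentrates near a level set of the *parameter-to-observable (PtO) map*. This level set is a curved, infinite-dimensional manifold. Geometric MCMC tries to follow it by adapting each proposal to the Jacobian at the current position. Cao, O'Leary-Roseberry, and Ghattas (2025) make this affordable by predicting the Jacobian with a derivative-informed neural operator (DINO), and they report large speedups on two nonlinear PDE problems.

The strategy rests on two premises. The first is that following the level set is enough to explore the posterior. This fails if the level set has several components, and no Jacobian reveals whether it does. The second is that the position-dependent Gauss–Newton Hessian is the right preconditioner for the proposal. To our knowledge, neither has been settled for elliptic coefficient inversion.

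### 1.2 Global structure of the PtO map and its consequences for MCMC

We study both premises for a class of problems that contains the diffusion–reaction benchmark of Cao et al. (2025, Section 7), with its reaction term, observation operator, and prior.

1. The first premise holds. Every nonempty level set is contractible. More generally, every continuous family of exact solutions can be extended as the data vary (Theorem 3). The posterior then satisfies a weak Poincaré inequality uniformly in the noise level (Theorem 6).
2. The second premise fails at the level of rates. At nonvanishing acceptance rate, using the full Hessian and using no Hessian both give mixing time $\Theta(\sigma^{-2})$. A damped Hessian gives $\Theta(\sigma^{-1})$ (Theorem 7).

### 1.3 Literature review

#### 1.3.1 MCMC for Bayesian inverse problems

*Dimension independence.* The function space pCN and mMALA algorithms are described by Cotter et al. (2013) and Beskos et al. (2017). Hairer et al. (2014) and Rudolf and Sprungk (2018) prove dimension-independent spectral gaps for pCN-type methods at a fixed noise level.

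*Small noise.* Beskos et al. (2018) analyze random walk Metropolis near flat manifolds and suggest unequal tangential and normal steps for curved ones. Au et al. (2023) observe numerically that position-dependent proposals still need vanishing steps. They propose a constrained method that solves a nonlinear system within each step. Theorem 7 makes that suggestion and this observation rigorous for a PDE posterior, and adds global mixing bounds. Preconditioners that depend on step sizes appear in Casella et al. (2011) and Cui et al. (2016).

*Global behavior.* Nickl and Wang (2024) obtain polynomial-time sampling for a Schrödinger problem with many observations, by starting in a region where the posterior is log-concave. Bandeira et al. (2023) construct regression models on which local chains are exponentially slow. Dunlop and Stuart (2016) find multimodality numerically in groundwater inversion with geometric priors. In our regime the number of observations is fixed, so the posterior does not contract to a point and the whole level set matters.

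#### 1.3.2 Homogenization and relaxation

We use the density of isotropic conductivities among anisotropic ones (Marino and Spagnolo, 1969) and the theory of H-convergence (Murat and Tartar, 1997). Kohn and Vogelius (1987) relax a conductivity inverse problem by homogenization. Related closure results are those of Camar-Eddine and Seppecher (2002) for diffusion energies and Brenier and Gangbo (2003) for diffeomorphisms. Solving a convex relaxed problem and realizing its solution by fine oscillations is the pattern of convex integration (Gromov, 1986).

### 1.4 Contributions

*Global geometry.* Density results alone do not determine the topology of a level set. Our main tool is a construction that replaces the observables by any prescribed convex combination with a target, continuously in parameters and with control of the Jacobian (Proposition 2).

*Sharp mixing times.* We obtain matching upper and lower bounds, directly in function space, for a family of proposals that interpolates between prior geometry and Gauss–Newton geometry. The upper bound extends to delayed acceptance with a sufficiently accurate surrogate.

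### 1.5 Layout of the paper

Section 2 fixes the model and the algorithms. Section 3 describes the PtO map, Section 4 the posterior, and Section 5 the mixing times. The proofs are in Appendices A–D.

## 2 Preliminaries: Coefficient inversion and geometric MCMC

### 2.1 Notations

- $\Omega=(0,1)^d$ with $d\in\{2,3\}$, and $x=(x',x_d)$. The faces $\{x_d=0\}$ and $\{x_d=1\}$ are $\Gamma_0$ and $\Gamma_1$.
- $\mathscr V$ is the space of $H^1(\Omega)$ functions that vanish on $\Gamma_0\cup\Gamma_1$.
- The constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, do not depend on the noise level, the step size, or the damping parameter.
- The total variation distance takes values in $[0,1]$.

### 2.2 Nonlinear Bayesian inverse problem

For a log-coefficient $m$ in the parameter space $\mathscr M$, the state $u_m\in x_d+\mathscr V$ solves
$$
\int_\Omega e^m\nabla u\cdot\nabla\psi+\int_\Omega f(u)\psi=0\quad\forall\psi\in\mathscr V.\qquad(\text{PDE model})\tag{1}
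$$
Thus $u=0$ on $\Gamma_0$, $u=1$ on $\Gamma_1$, and the other faces carry no flux.

**Assumption 1 (Model).** $f(u)=c_1u+c_3u^3$ with $c_1,c_3\ge0$. The space $\mathscr M$ is $C(\overline\Omega)$ or $C^1(\overline\Omega)$. The second choice is required if $d=3$ and $f=0$.

**Assumption 2 (Averaged observations).** The PtO map is $\mathcal G(m)=\mathcal Ou_m$, where $\mathcal Ou=\int_\Omega\varphi u\in\mathbb R^{d_y}$ and the components of $\varphi$ are linearly independent elements of $L^\infty(\Omega)$.

**Assumption 3 (Gaussian prior).** The prior $\mu=\mathcal N(0,\mathcal C)$ is a Gaussian measure on $\mathscr M$ whose Cameron–Martin space $\mathscr H$ is dense in $\mathscr M$.

These assumptions hold throughout. The benchmark of Cao et al. has $d=2$, $f(u)=u^3$, indicator functions of 25 small balls as weights, and a bi-Laplacian prior on $C(\overline\Omega)$.

Write $J(m)=D\mathcal G(m)$, let $J^*:\mathbb R^{d_y}\to\mathscr H$ be its Cameron–Martin adjoint, and put $\Sigma=JJ^*$. Fix noiseless data $y=\mathcal G(m^\dagger)$ and any noise vector $n\in\mathbb R^{d_y}$. Define
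$$
y_\sigma=y+\sigma n,\qquad r(m)=\frac{\mathcal G(m)-y_\sigma}{\sigma},\qquad \mu_\sigma(\mathrm dm)\propto e^{-|r(m)|^2/2}\mu(\mathrm dm).\qquad(\text{Posterior})
$$
The prior-preconditioned Gauss–Newton Hessian is $\mathcal H=\sigma^{-2}J^*J$.

### 2.3 Geometric MCMC with a damped Hessian

For a step size $\Delta t\in(0,4]$, let $s=(4-\Delta t)/(4+\Delta t)$. For a *damping parameter* $\varrho\in[\sigma,1]$, we use the proposal of Beskos et al. (2017) with preconditioner $\mathcal K=(I+\varrho^{-2}J^*J)^{-1}\mathcal C$. By the Woodbury identity, it is
$$
\mathcal Q(m,\cdot)=\mathcal N\big(sm+(1-s)J^*a,\ (1-s^2)\mathcal K\big),\qquad a=(\varrho^2I+\Sigma)^{-1}\Big(Jm-\frac{\varrho^2}{\sigma}r\Big),\tag{2}
$$
with all quantities evaluated at $m$.

The choice $\varrho=\sigma$ is mMALA. The choice $\varrho^2=\sigma^2/\Delta t$ gives $\mathcal K=(I+\Delta t\,\mathcal H)^{-1}\mathcal C$, which we call *damped mMALA*. We also include pCN ($\mathcal K=\mathcal C$, $a=0$) and MALA ($\mathcal K=\mathcal C$, $a=-r/\sigma$), and set $\varrho=1$ for both.

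Let $P$ be the Metropolis–Hastings kernel, made lazy by holding with probability $1/2$. The *acceptance rate* is the mean acceptance probability at stationarity. For $\varepsilon>0$ and $W\ge1$, define
$$
T(\varepsilon,W)=\min\big\{N:\ \|\nu P^N-\mu_\sigma\|_{\rm TV}\le\varepsilon\ \text{ for all probability measures }\nu\le W\mu_\sigma\big\}.\qquad(\text{Mixing time})
$$
Such a warm start may be supported on any set of posterior mass $1/W$, so $T$ measures global exploration.

## 3 Global geometry of the PtO map

The maximum principle confines the state to $(0,1)$. Accordingly, let
$$
\mathscr W=\{w\in C^1(\overline\Omega):0<w<1\},\qquad Y=\mathcal O\mathscr W.
$$
The set $Y$ is convex, and it is open because $\mathcal O$ maps $C^1(\overline\Omega)$ onto $\mathbb R^{d_y}$. For averages over disjoint balls, $Y=(0,1)^{d_y}$.

**Lemma 1 (Local geometry).** *The map $\mathcal G$ is real analytic and takes values in $Y$. At every $m\in\mathscr M$, the Jacobian $J(m)$ is surjective, and $D^2\mathcal G(m)[v,v]\neq0$ for some $v\in\ker J(m)$.*

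Thus every level set is a manifold, and it is curved at each of its points. The next result supplies the global information.

**Proposition 2 (Convex combinations of observables).** *Let $\Lambda$ be a compact metric space, and let $t:\Lambda\to[0,1)$ and $w:\Lambda\to\mathscr W$ be continuous. Let $K\subset\mathscr M$ be compact and $\varepsilon>0$. There are diffeomorphisms $\Psi_\lambda$ of $\overline\Omega$ and functions $\beta_\lambda$, continuous in $\lambda$ in the $C^1$ topology, with the following properties.*

1. *$\Psi_\lambda=\mathrm{id}$ and $\beta_\lambda=0$ wherever $t_\lambda=0$.*
2. *The error*
$$
\mathcal E_\lambda(m)=\mathcal G(m\circ\Psi_\lambda+\beta_\lambda)-(1-t_\lambda)\mathcal G(m)-t_\lambda\mathcal Ow_\lambda
$$
*satisfies $|\mathcal E_\lambda(m)|+|D\mathcal E_\lambda(m)v|\le\varepsilon$ for all $\lambda\in\Lambda$ and $m,v\in K$.*

The construction cuts $\Omega$ into thin strips of three kinds, with local volume fractions close to $1-t$, $tw$, and $t(1-w)$. The first kind keeps the original state. The diffeomorphism presses the second against $\Gamma_1$ and the third against $\Gamma_0$. Averaged observations then see the state $(1-t)u_m+tw$. The function $\beta$ is a scalar microstructure that reproduces the anisotropy created by the change of variables.

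**Theorem 3 (Extension of exact solutions).** *Let $\Lambda$ be a compact metric space, $\Lambda_0\subset\Lambda$ a closed set, and $\lambda\mapsto y_\lambda\in Y$ a continuous map. Every continuous family $(m_\lambda)_{\lambda\in\Lambda_0}$ in $\mathscr M$ with $\mathcal G(m_\lambda)=y_\lambda$ extends to a continuous family on $\Lambda$ with the same property.*

**Corollary 4 (Range and level sets).** *The range of $\mathcal G$ is $Y$, and $\mathcal G^{-1}(y)$ is contractible for every $y\in Y$. From any $m_0\in\mathscr M$ there is a continuous path with $\mathcal G(m_\tau)-y=(1-\tau)(\mathcal G(m_0)-y)$ for $0\le\tau\le1$.*

Appendix B contains the proofs.

## 4 Posterior geometry in the small-noise limit

**Lemma 5 (Regular data).** *For $\mu$-almost every $m^\dagger$, the vector $y=\mathcal G(m^\dagger)$ has the following properties for every $n$.*

1. *The normalization $\sigma^{-d_y}\int e^{-|r|^2/2}\,\mathrm d\mu$ has a finite positive limit as $\sigma\to0$.*
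2. *For each $\eta>0$ there is a compact $K\subset\mathscr M$ with $\limsup_{\sigma\to0}\mu_\sigma(\mathscr M\setminus K)\le\eta$.*

We call such a vector $y$ *regular*.

**Theorem 6 (Weak Poincaré inequality in the Gauss–Newton metric).** *Let $y$ be regular and $\eta>0$. There is $C_\eta<\infty$ such that, for all small $\sigma$ and all bounded $F\in C^1(\mathscr M)$ with bounded derivative,*
$$
\operatorname{Var}_{\mu_\sigma}(F)\le C_\eta\int\big\langle D_{\mathscr H}F,(I+\mathcal H)^{-1}D_{\mathscr H}F\big\rangle_{\mathscr H}\,\mathrm d\mu_\sigma+\eta\,(\sup F-\inf F)^2.
$$

Here $D_{\mathscr H}F$ is the Cameron–Martin gradient. For a linear PtO map, the inequality holds with $C_\eta=1$ and $\eta=0$. In general, the integral is the Dirichlet form of the reversible Langevin diffusion in the Gauss–Newton metric. Inequalities of this type control relaxation to a fixed tolerance (Röckner and Wang, 2001), here independently of $\sigma$. The proofs are in Appendix C.

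## 5 Mixing times of geometric MCMC

### 5.1 Exact Jacobians

Let $\varrho$ and $\Delta t$ depend on $\sigma$, and define
$$
\Delta t_*=\min\{\varrho^2,\ \sigma^2/\varrho^2\}.\qquad(\text{Critical step size})
$$

**Theorem 7 (Sharp step sizes and mixing times).** *Let $y$ be regular and let $\sigma\to0$, possibly along a sequence.*

1. *Suppose $\Delta t\lesssim\Delta t_*$. Then the acceptance rate is bounded away from zero, and $T(\varepsilon,W)\lesssim1/\Delta t$ for all fixed $\varepsilon$ and $W$. If $\varepsilon$ is small enough and $W$ is large enough, then $T(\varepsilon,W)\asymp1/\Delta t$.*
2. *Suppose $\Delta t/\Delta t_*\to\infty$. Then the acceptance rate tends to zero.*

| Method | Damping $\varrho$ | Critical step size | Mixing time at that step size |
|---|---|---|---|
| pCN, MALA | $1$ | $\sigma^2$ | $\Theta(\sigma^{-2})$ |
| mMALA | $\sigma$ | $\sigma^2$ | $\Theta(\sigma^{-2})$ |
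| Damped mMALA | $\sigma^{1/2}$ | $\sigma$ | $\Theta(\sigma^{-1})$ |

The two terms in $\Delta t_*$ have different causes. A proposal moves a distance $\varrho\sqrt{\Delta t}$ across the level set, and this must not exceed the posterior width $\sigma$. That constraint limits pCN. During the same move the normal space turns by an angle of order $\sqrt{\Delta t}$, while the reverse proposal tolerates only an angle $\varrho$. That constraint limits mMALA. Damping balances the two.

### 5.2 Delayed acceptance with a surrogate

Let $\widetilde{\mathcal G}\in C^2(\mathscr M;\mathbb R^{d_y})$ be a surrogate that may depend on $\sigma$. Build (2) from $\widetilde{\mathcal G}$, screen the proposal against the surrogate posterior, and correct with $\mathcal G$ in a second stage (Christen and Fox, 2005). For $\varrho=\sigma$ and a reduced basis surrogate, this is the transition of Cao et al. (2025, Algorithm 1).

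**Corollary 8 (Surrogate accuracy).** *Let $y$ be regular, $\varrho\to0$, and $\Delta t\lesssim\Delta t_*$. Suppose that on each compact subset of $\mathscr M$,*
$$
|\widetilde{\mathcal G}-\mathcal G|\lesssim\sigma,\qquad\|D\widetilde{\mathcal G}-D\mathcal G\|\lesssim\varrho,\qquad\|D^2\widetilde{\mathcal G}\|\lesssim1.
$$
*Then the lazy delayed acceptance chain satisfies $T(\varepsilon,W)\lesssim1/\Delta t$.*

Damping thus also relaxes this sufficient Jacobian tolerance from $\sigma$ to $\sigma^{1/2}$. The hypotheses are uniform on compact sets, which is a different requirement from the mean-square error controlled in DINO training. Appendix D contains the proofs.

## 6 Conclusion

For elliptic coefficient inversion with averaged observations, the sets of exact solutions are curved everywhere but topologically trivial. Local moves therefore explore the posterior, with noise exponents that do not depend on the number of observations. At nonvanishing acceptance rate, standard mMALA improves on pCN by at most a constant factor, while rescaling its Hessian gives a quadratic speedup.

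The constants come from compactness arguments and are not explicit. They depend on the prior, the data, and $d_y$, and they may be large. The mixing bounds assume a warm start, and Theorem 7 gives no mixing lower bound for chains whose acceptance rate vanishes. The proofs do not cover exact point evaluations or the hyperelastic example of Cao et al.

## Appendix A. Stability of generalized models

Call a signed measure $\nu$ on $\overline\Omega$ *layered* if $|\nu|\le\mathrm dx'\otimes\vartheta$ for a finite measure $\vartheta$ on $[0,1]$. We represent $H^1$ functions as absolutely continuous on almost every vertical line, so that they are defined $|\nu|$-almost everywhere. Since $d\le3$, the trace inequalities on horizontal slices give
$$
\int\psi^4\,\mathrm d|\nu|\le C\|\psi\|_{H^1}^4,\qquad\int\psi^2\,\mathrm d|\nu|\le C\|\psi\|_{L^2}\|\psi\|_{H^1},\tag{3}
$$
where $C$ depends only on the mass of $\vartheta$.

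A *model* is a triple $\mathsf M=(A,\nu,o)$. Here $A$ is a bounded, symmetric, uniformly elliptic matrix field, $\nu\ge0$ is layered, and $o$ is a vector of $d_y$ layered measures. Put $\mathcal G_{\mathsf M}(m)=\int U\,\mathrm do$, where $U\in x_d+\mathscr V$ solves
$$
\int e^mA\nabla U\cdot\nabla\psi+\int f(U)\psi\,\mathrm d\nu=0\quad\forall\psi\in\mathscr V.\tag{4}
$$
The original model is $(I,\mathrm dx,\varphi\,\mathrm dx)$. We write $\mathsf M_j\to\mathsf M$ if the ellipticity bounds and layer masses are uniform, $A_j$ H-converges to $A$, and the measures converge weakly.

We use the following facts about fields with uniform ellipticity bounds (Murat and Tartar, 1997; Allaire, 2002, Chapter 1).

- H-convergence is sequentially compact, local, and implied by $L^1$ convergence.
- If $A_j$ H-converges to $A$, $U_j\rightharpoonup U$ in $H^1$, and $\nabla\cdot(A_j\nabla U_j)$ is precompact in $H^{-1}$, then $A_j\nabla U_j\rightharpoonup A\nabla U$ in $L^2$.

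**Lemma 9.** *Each $\mathcal G_{\mathsf M}$ is real analytic on $C(\overline\Omega)$. Its first two derivatives are bounded on bounded sets, in terms of the ellipticity bounds and layer masses. If $\mathsf M_j\to\mathsf M$, and $m_j\to m$ and $v_j\to v$ uniformly, then*
$$
\mathcal G_{\mathsf M_j}(m_j)\to\mathcal G_{\mathsf M}(m),\qquad D\mathcal G_{\mathsf M_j}(m_j)v_j\to D\mathcal G_{\mathsf M}(m)v.
$$

*Proof.* Equation (4) characterizes the minimizer of a strictly convex coercive energy. Testing with $(U-1)_+$ and $\min(U,0)$ gives $0\le U\le1$. Testing with $U-x_d$ bounds $\|U\|_{H^1}$.

By (3), the residual is an analytic map of $(m,U)$ into $\mathscr V'$. Its linearization in $U$ is coercive because $f'\ge0$. The implicit function theorem gives analyticity, and differentiating (4) twice gives the derivative bounds.

By these bounds, it suffices to prove convergence of values for a fixed smooth $m$. Along a subsequence, $U_j\rightharpoonup U$ in $H^1$. The second inequality in (3) and Rellich's theorem give $\int|U_j-U|^2\,\mathrm d\nu_j\to0$. They also show that the functionals $f(U_j)\nu_j$ are precompact in $H^{-1}$. Hence so is
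$$
\nabla\cdot(A_j\nabla U_j)=e^{-m}f(U_j)\nu_j-\nabla m\cdot A_j\nabla U_j,
$$
and the fluxes converge weakly.

By (3) and density, weak convergence of the measures extends to integrands in $H^1$. We can therefore pass to the limit in (4) for smooth $\psi$, and in $\int U_j\,\mathrm do_j$. Uniqueness identifies the limit. Finally, difference quotients with increment $\tau$ approximate the derivatives to within $C\tau$, uniformly in $j$. Convergence of derivatives follows. ∎

Suppose families of models indexed by a compact metric space satisfy $\mathsf M_{j,\lambda_j}\to\mathsf M_\lambda$ whenever $\lambda_j\to\lambda$. By Lemma 9, values and directional derivatives then converge uniformly in $\lambda$ and on compact sets of $(m,v)$. In this case we say that the first family *approximates* the second.

## Appendix B. Proofs of Lemma 1, Proposition 2, Theorem 3, and Corollary 4

**Proof of Lemma 1.** Analyticity is part of Lemma 9. The strong maximum principle gives $0<u<1$ in $\Omega$, where $u=u_m$. For each nonzero $\ell\in\mathbb R^{d_y}$,
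$$
\ell\cdot\mathcal Ou<\int(\ell\cdot\varphi)_+=\sup_{z\in Y}\ell\cdot z.
$$
Since $Y$ is open and convex, the separation theorem gives $\mathcal Ou\in Y$.

*Part I: Surjectivity.* Let $B(\phi,\psi)=\int e^m\nabla\phi\cdot\nabla\psi+\int f'(u)\phi\psi$. Define $p,\dot u\in\mathscr V$ by
$$
B(p,\psi)=\int(\ell\cdot\varphi)\psi,\qquad B(\dot u,\psi)=-\int ve^m\nabla u\cdot\nabla\psi\qquad\forall\psi\in\mathscr V.
$$
Note that $p\ne0$. Differentiating (1) yields
$$
\ell\cdot Jv=-\int ve^m\nabla u\cdot\nabla p,\qquad
\ell\cdot D^2\mathcal G[v,v]=-\int e^m(v^2\nabla u+2v\nabla\dot u)\cdot\nabla p-\int f''(u)\dot u^2p.\tag{5}
$$
Suppose $\ell\cdot J=0$, so that $\nabla u\cdot\nabla p=0$ almost everywhere. Testing (1) with $up^2/(1+p^2)$ gives
$$
\int\frac{p^2}{1+p^2}\big(e^m|\nabla u|^2+uf(u)\big)=0.
$$
If $f\ne0$, this forces $p=0$, a contradiction.

If $f=0$, then $\nabla u$ vanishes on $\{p\ne0\}$, which is open by De Giorgi's theorem. Unique continuation from open sets holds for bounded coefficients when $d=2$ (Alessandrini, 2012) and for Lipschitz coefficients when $d=3$ (Garofalo and Lin, 1986). It makes $u$ constant, contradicting the boundary values.

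*Part II: Curvature.* By Part I, there is a common $L^2$ Lebesgue point $x_0$ of $\nabla u$ and $\nabla p$ with $\nabla u(x_0)\cdot\nabla p(x_0)\ne0$. Put $F_0=e^{m(x_0)}\nabla u(x_0)$ and choose a unit vector $\omega\perp F_0$. Take $\chi\in C_c^\infty(\mathbb R^d)$ with $\int\chi^2=1$, and set
$$
\chi_\delta=\chi\big((\cdot-x_0)/\delta\big),\qquad v_j=\chi_\delta\cos(j\omega\cdot x).
$$
Then $\nabla\cdot(v_jF_0)=\cos(j\omega\cdot x)F_0\cdot\nabla\chi_\delta$ tends to zero weakly in $L^2$, hence strongly in $\mathscr V'$. Therefore
$$
\limsup_j\|\dot u_j\|_{H^1}\le C\|\chi_\delta(e^m\nabla u-F_0)\|_{L^2}=o(\delta^{d/2}).
$$
By (5), every limit point of $\ell\cdot D^2\mathcal G[v_j,v_j]$ equals $-\tfrac12\delta^dF_0\cdot\nabla p(x_0)+o(\delta^d)$. This is nonzero for a small fixed $\delta$.

Also $Jv_j\to0$ by the Riemann–Lebesgue lemma. If $R$ is a right inverse of $J$, then $v=v_j-RJv_j$ has the required property for large $j$, because $D^2\mathcal G$ is bounded in the supremum norm. ∎

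**Proof of Proposition 2.** We suppress $\lambda$ where possible.

*Part I: Moving mass toward the Dirichlet faces.* Fix smooth probability densities $\omega_0,\omega_+,\omega_-$ on $\mathbb R/\mathbb Z$ with disjoint supports. Fix a smooth periodic $g$ that equals $0,1,-1$ on these supports, respectively.

For $\delta\in(0,1)$, choose continuous cutoffs $\chi_1(t),\chi_2(t)\in[0,1]$. The first vanishes at $0$ and equals one for $t\ge\delta/2$. The second vanishes for $t\le\delta/2$ and equals one for $t\ge\delta$. Define
$$
\begin{aligned}
\omega(x,\theta)&=1-\chi_1+\chi_1\Big[\delta+(1-\delta)\big((1-t)\omega_0(\theta)+tw(x)\omega_+(\theta)+t(1-w(x))\omega_-(\theta)\big)\Big],\\
Z(\theta,x_d)&=\frac{x_de^{\chi_2g(\theta)/\delta}}{1-x_d+x_de^{\chi_2g(\theta)/\delta}},\qquad
\mathcal T\psi(x)=\int_0^1\psi\big(x',Z(\theta,x_d)\big)\,\omega(x,\theta)\,\mathrm d\theta.
\end{aligned}
$$
Each $\omega(x,\cdot)$ is a positive probability density, and each $Z(\theta,\cdot)$ is an increasing diffeomorphism of $[0,1]$.

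Let $\mathsf M^\delta$ have matrix $(1-t)I$ and measures $\psi\mapsto\int\mathcal T\psi$ and $\psi\mapsto\int\varphi\mathcal T\psi$. Since $\omega$ is bounded independently of $\delta$ and $\lambda$, these measures are uniformly layered. One may take $\vartheta$ proportional to the image of $\mathrm d\theta\,\mathrm dx_d$ under $Z$.

If $\delta\to0$ and $\lambda_\delta\to\lambda$, then for continuous $\psi$ and $x\in\Omega$,
$$
\mathcal T\psi(x)\to(1-t)\psi(x)+tw(x)\psi(x',1)+t(1-w(x))\psi(x',0).
$$
For indices with $t_{\lambda_\delta}\ge\delta$, this follows from the definitions. For the other indices, $\mathcal T\psi=\psi+O(\delta)$, because either $\chi_2=0$ or $\chi_1=1$.

In the limiting model, the boundary measures do not affect (4), since test functions vanish there. The factor $1-t$ cancels, so the state is $u_m$. Hence $\mathsf M^\delta$ approximates a model with observables
$$
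(1-t)\mathcal G(m)+t\mathcal Ow.\tag{6}
$$

*Part II: Realization by diffeomorphisms.* Fix $\delta$. Let $\Theta(x,\cdot)$ be the inverse of $\theta\mapsto\int_0^\theta\omega(x,\theta')\,\mathrm d\theta'$ on $\mathbb R$. Then $\Theta(x,0)=0$ and $\Theta(x,\tau+1)=\Theta(x,\tau)+1$. For an integer $j$, define $\Psi_j=V_j\circ S_j$ by
$$
S_j(x)=\big(j^{-1}\Theta(x,jx_1),x_2,\dots,x_d\big),\qquad V_j(x)=\big(x',Z(jx_1,x_d)\big).
$$
The first component of $S_j$ fixes the endpoints $x_1=0,1$. Its $x_1$-derivative is $1/\omega+O(1/j)$. Thus, for large $j$, $\Psi_j$ is a $C^1$ diffeomorphism of $\overline\Omega$ that preserves $\Gamma_0$ and $\Gamma_1$. Its determinant is bounded above and away from zero, uniformly in $j$ and $\lambda$. It is continuous in $\lambda$ and equals the identity when $t=0$.

We have $\Psi_j(x)=\big(x'+O(1/j),Z(\Theta(x,jx_1),x_d)\big)$. Averaging over the fast variable $\tau=jx_1$ and substituting $\theta=\Theta(x,\tau)$ gives
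$$
\int\phi\,(\psi\circ\Psi_j)\to\int\phi\,\mathcal T\psi\qquad\text{for }\phi\in L^\infty(\Omega),\ \psi\in C(\overline\Omega).
$$
This also holds along convergent sequences of $\lambda$. The image measures $\Psi_{j\#}\mathrm dx$ and $\Psi_{j\#}(\varphi\,\mathrm dx)$ have uniformly bounded densities. Therefore
$$
\big((1-t)I,\ \Psi_{j\#}\mathrm dx,\ \Psi_{j\#}(\varphi\,\mathrm dx)\big)\tag{7}
$$
approximates $\mathsf M^\delta$.

Fix $j$ and write $\Psi=\Psi_j$. By a change of variables, the observables of (7) at $m$ equal those of $(A_\lambda,\mathrm dx,\varphi\,\mathrm dx)$ at $m\circ\Psi$, where
$$
A_\lambda=(1-t)\det(D\Psi)\,D\Psi^{-1}D\Psi^{-T}.
$$
This field is continuous in $\lambda$ in the supremum norm, and equals $I$ when $t=0$.

*Part III: Realization by scalar coefficients.* By Marino and Spagnolo (1969), every bounded, symmetric, uniformly elliptic field is the H-limit of scalar fields bounded between two positive constants. We need a version that is continuous in $\lambda$.

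For an integer $l$, choose such matrix fields $A^0=I,A^1,\dots,A^N$ and a continuous partition of unity $\alpha_0,\dots,\alpha_N$ on $\Lambda$. By compactness, we can arrange that $\|A_\lambda-A^i\|_\infty\le1/l$ wherever $\alpha_i(\lambda)>0$, and that $\alpha_0=1$ wherever $A_\lambda=I$. Cut $\Omega$ into consecutive parallel slabs of widths $\alpha_i(\lambda)$. The field equal to $A^i$ on the $i$th slab converges uniformly to $A_\lambda$ as $l\to\infty$.

Fix $l$. Choose scalar sequences $b^i_k$ that H-converge to $A^i$, with $b_k^0=1$. Let $b_{\lambda,k}$ equal $b^i_k$ on the $i$th slab. If $\lambda_k\to\lambda$, compactness and locality show that $b_{\lambda_k,k}I$ H-converges to the slab field at $\lambda$.

Fix $k$. The functions $\log b_{\lambda,k}$ are uniformly bounded and continuous in $\lambda$ in $L^1$. Extend them by zero and mollify to obtain $\beta_\lambda$. This family is continuous in $C^1$ and vanishes when $t=0$. As the mollification radius tends to zero, $e^{\beta_\lambda}\to b_{\lambda,k}$ in $L^1$, uniformly in $\lambda$.

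We have built five successive approximations that lead from (6) to $\mathcal G(m\circ\Psi_\lambda+\beta_\lambda)$. Choose $\delta$, $j$, $l$, $k$, and the radius in that order, so that each contributes at most $\varepsilon/5$. In the last three, apply Lemma 9 on the compact set $\{m\circ\Psi_\lambda:m\in K,\lambda\in\Lambda\}$. ∎

**Proof of Theorem 3.** By Dugundji's extension theorem, extend the given family to a continuous $\bar m:\Lambda\to\mathscr M$. The defect $e_\lambda=y_\lambda-\mathcal G(\bar m_\lambda)$ vanishes on $\Lambda_0$. For $\delta>0$, put
$$
t_\lambda=\frac{|e_\lambda|^{1/2}}{\delta+|e_\lambda|^{1/2}},\qquad z_\lambda=y_\lambda+\delta\frac{e_\lambda}{|e_\lambda|^{1/2}},
$$
with $z_\lambda=y_\lambda$ where $e_\lambda=0$. Both maps are continuous, and $(1-t_\lambda)\mathcal G(\bar m_\lambda)+t_\lambda z_\lambda=y_\lambda$.

For small $\delta$, all $z_\lambda$ lie in $Y$. The map $\mathcal O:\mathscr W\to Y$ has local affine right inverses, and $\mathscr W$ is convex. A partition of unity therefore gives a continuous $w_\lambda\in\mathscr W$ with $\mathcal Ow_\lambda=z_\lambda$.

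By Lemma 1 and another partition of unity, $(1-t_\lambda)J(\bar m_\lambda)$ has a right inverse $R_\lambda$ that is continuous in $\lambda$. The map
$$
F_\lambda(q)=(1-t_\lambda)\mathcal G(\bar m_\lambda+R_\lambda q)+t_\lambda z_\lambda,\qquad q\in\mathbb R^{d_y},
$$
satisfies $F_\lambda(0)=y_\lambda$. Moreover, $\|DF_\lambda-I\|\le1/4$ on a ball $|q|\le q_0$ that does not depend on $\lambda$. Proposition 2 provides $\Psi_\lambda$ and $\beta_\lambda$ such that
$$
\widehat F_\lambda(q)=\mathcal G\big((\bar m_\lambda+R_\lambda q)\circ\Psi_\lambda+\beta_\lambda\big)
$$
satisfies $\|D\widehat F_\lambda-I\|\le1/2$ on this ball and $|\widehat F_\lambda(0)-y_\lambda|\le q_0/2$.

Hence $q\mapsto q-\widehat F_\lambda(q)+y_\lambda$ is a contraction of the ball. Its fixed point $q_\lambda$ is continuous in $\lambda$ and vanishes on $\Lambda_0$. The required extension is $(\bar m_\lambda+R_\lambda q_\lambda)\circ\Psi_\lambda+\beta_\lambda$. ∎

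**Proof of Corollary 4.** Taking $\Lambda$ to be a point and $\Lambda_0=\emptyset$ gives the range. Taking a closed ball, its boundary, and constant data shows that $\mathcal G^{-1}(y)$ is path connected with trivial homotopy groups. A metrizable Banach manifold with these properties is contractible (Palais, 1966). The last claim follows with $\Lambda=[0,1]$ and $\Lambda_0=\{0\}$. ∎

## Appendix C. Proofs of Lemma 5 and Theorem 6

Fix $m_0\in\mathscr M$ and split $m=z+e$, with $z\in\ker J(m_0)$ and $e\in E=\operatorname{Range}J(m_0)^*$. Under $\mu$, the two components are independent. The component $e$ is standard Gaussian on $E$, and the law $\mu_0$ of $z$ has full support in $\ker J(m_0)$.

By the inverse function theorem, $m\mapsto(z,\mathcal G(m))$ maps a neighborhood $N$ of $m_0$ diffeomorphically onto a product of open balls. We take the balls small enough that this map and its inverse have bounded derivatives, and call $N$ a *chart*. In these coordinates,
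$$
\mu|_N\asymp\mu_0(\mathrm dz)\,\mathrm dg,\qquad g=\mathcal G(m).\tag{8}
$$

**Proof of Lemma 5.** Countably many charts cover $\mathscr M$, so $\mathcal G_\#\mu$ has a Lebesgue density $\pi$. Choose increasing compact sets $K_j$ with $\mu(K_j)\to1$. Let $\pi_j$ be the density of $\mathcal G_\#(\mu|_{\mathscr M\setminus K_j})$. Then $\pi_j\downarrow0$ almost everywhere.

Let $y\in Y$ be a common Lebesgue point of these densities at which $\pi_j(y)\to0$. Their convolutions with $\mathcal N(0,\sigma^2I)$, evaluated at $y+\sigma n$, converge to their values at $y$. By (8), $\pi(y)>0$. This proves the first property and shows that $\mu_\sigma(\mathscr M\setminus K_j)\to\pi_j(y)/\pi(y)$, which gives the second. The excluded vectors form a null set for $\mathcal G_\#\mu$. ∎

From now on $y$ is regular. In a chart centered on $\mathcal G^{-1}(y)$, use the coordinates $(z,r)$. By (8) and Lemma 5,
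$$
\mu_\sigma|_N\asymp\gamma:=\mu_0\otimes\mathcal N(0,I)\quad\text{on the image of }N.\tag{9}
$$
In particular, every open set that meets $\mathcal G^{-1}(y)$ has posterior mass bounded away from zero.

A *cell* is a set $V=\{m\in N:z\in B,\ |r|\le R\}$, where $B$ is a compact convex subset of the ball of $z$-coordinates. For small $\sigma$, its image is the convex set $B\times\{|r|\le R\}$, and $V$ lies in a compact set independent of $\sigma$. *Coordinate distance* means the Cameron–Martin distance of $\gamma$.

**Lemma 10.** *For each $\eta>0$ there are cells $V_1,\dots,V_L$ and $c>0$ such that, for all small $\sigma$,*
$$
\mu_\sigma\Big(\bigcup_lV_l\Big)\ge1-\eta,\qquad\mu_\sigma(V_l\cap V_{l+1})\ge c\quad(l<L).
$$
*The charts, the sets $B$, and $R$ do not depend on $\sigma$.*

*Proof.* Take $K$ from Lemma 5 with tolerance $\eta/3$. Cover $K\cap\mathcal G^{-1}(y)$ by finitely many charts centered on the level set. By Corollary 4, their centers can be joined by paths in the level set. Cover these paths by finitely many further charts. Allowing repetitions, list all charts so that consecutive ones share a point of the level set. Their intersections have mass bounded away from zero.

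On the part of $K$ outside the charts, $|\mathcal G-y|$ is bounded below. The mass of this part tends to zero. By (9), each chart can be reduced to a cell with arbitrarily small loss of mass. ∎

We also need inequalities on convex sets. Let $V$ be closed and convex with $\gamma(V)>0$. For $F$ in the Gaussian Sobolev space $W^{1,2}(\gamma)$, with mean $F_V$ on $V$,
$$
\int_V|F-F_V|^i\,\mathrm d\gamma\le C\int_V|\nabla F|^i\,\mathrm d\gamma,\qquad i=1,2.\tag{10}
$$
Here $\nabla$ is the Cameron–Martin gradient and $C$ is universal. In finite dimensions this follows from the Gaussian inequalities, because a Gaussian conditioned on a convex set is its image under a contraction (Caffarelli, 2000). For the general case, first take $F$ smooth and cylindrical and write $V$ as a decreasing limit of finite intersections of half-spaces. Then use density in $W^{1,2}(\gamma)$.

If Borel sets $S_1,S_2\subset V$ are at Cameron–Martin distance at least $\delta$, then
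$$
\gamma\big(V\setminus(S_1\cup S_2)\big)\ge c\,\delta\min\{\gamma(S_1),\gamma(S_2)\}.\tag{11}
$$
Indeed, by inner regularity we may take $S_1$ compact. The function $F=\min\{1,\operatorname{dist}(\cdot,S_1)/\delta\}$ lies in $W^{1,2}(\gamma)$, with $|\nabla F|\le1/\delta$ and $\nabla F=0$ almost everywhere on $S_1\cup S_2$ (Bogachev, 1998, Chapter 5). Apply (10) with $i=1$.

**Proof of Theorem 6.** Let $\mathcal D(F)$ denote the integral in the theorem. Its integrand is the squared dual norm of $DF$ for the metric $|v|_{\mathscr H}^2+\sigma^{-2}|Jv|^2$.

In a cell, a unit coordinate vector $(\dot z,\dot r)$ corresponds to a vector $v$ with $|v|_{\mathscr H}\le C$ and $Jv=\sigma\dot r$. The squared coordinate gradient of $F$ is therefore at most $C$ times that integrand. Extend the coordinate representation of $F$ from the chart to a bounded Lipschitz function. Then (9) and (10) give numbers $F_l\in[\inf F,\sup F]$ with
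$$
\int_{V_l}|F-F_l|^2\,\mathrm d\mu_\sigma\le C\mathcal D(F).
$$
The overlaps in Lemma 10 imply $|F_l-F_{l+1}|^2\le C\mathcal D(F)$. So the integral of $|F-F_1|^2$ over the union of the cells is at most $C_\eta\mathcal D(F)$. The complement contributes at most $\eta(\sup F-\inf F)^2$. ∎

## Appendix D. Proofs of Theorem 7 and Corollary 8

Put $h=\sqrt{1-s^2}\asymp\sqrt{\Delta t}$, $\kappa=(1-s)/h\le h$, and $b=m-J^*a$. The proposal is
$$
m'=m+h(\zeta-\kappa b),\qquad\zeta\sim\mathcal N(0,\mathcal K(m)).
$$
Primes denote evaluation at $m'$. The condition $\Delta t\lesssim\Delta t_*$ is equivalent to
$$
h\lesssim\varrho\quad\text{and}\quad h\varrho\lesssim\sigma.\tag{12}
$$

From (2), $Jb=\varrho^2(a+r/\sigma)$, and $J\zeta$ has covariance $\varrho^2\Sigma(\varrho^2I+\Sigma)^{-1}$. On compact sets, $\Sigma^{-1}$ is bounded by Lemma 1. Thus, if $m$ stays in a compact set, $|r|\lesssim1$, and $h\varrho\lesssim\sigma$, then
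$$
\kappa|a|\lesssim1,\qquad\kappa|Jb|\lesssim\varrho,\qquad\mathbb E|J\zeta|^2\lesssim\varrho^2.\tag{13}
$$
These bounds hold directly for pCN and MALA as well.

By the Cameron–Martin formula, the density $\rho_0$ of $\mathcal Q$ with respect to the pCN proposal satisfies
$$
\log\rho_0(m,m')=\tfrac12\log\det(I+\varrho^{-2}\Sigma)-\frac{|J\zeta|^2}{2\varrho^2}+\kappa\,a\cdot J\zeta+\tfrac12\kappa^2a\cdot\Sigma a.\tag{14}
$$
For pCN and MALA the first two terms are absent. The Metropolis–Hastings ratio is $e^{(|r|^2-|r'|^2)/2}\rho_0(m',m)/\rho_0(m,m')$.

**Lemma 11.** *Assume (12) and fix a cell $V$. There is $c>0$ such that, for small $\sigma$, the acceptance probability from every point of $V$ is at least $c$. Moreover, if $m_1,m_2\in V$ have coordinate distance at most $ch$, then $\|P(m_1,\cdot)-P(m_2,\cdot)\|_{\rm TV}\le1-c$.*

*Proof. Part I: Acceptance.* Since $\mathcal K\preceq\mathcal C$, Anderson's inequality and (13) give a compact convex symmetric set $K_0$ such that
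$$
\zeta\in K_0\quad\text{and}\quad|J\zeta|\le C\varrho\tag{15}
$$
with probability at least $7/8$, for every $m\in V$. Bounded subsets of $\mathscr H$ are relatively compact in $\mathscr M$. So on this event, $m$ and $m'$ lie in a fixed compact convex set.

By (12), (13), and Taylor's formula,
$$
\|m'-m\|\lesssim h,\qquad|J(m'-m)|+|J'(m'-m)|\lesssim h\varrho+h^2\lesssim h\varrho,\qquad|r'-r|\lesssim h\varrho/\sigma\lesssim1.
$$
Hence (13) also applies at $m'$. The reverse move has noise $\zeta'=\kappa b'-(m'-m)/h$, and $|J'\zeta'|\lesssim\varrho$. The ratio $\det(\varrho^2I+\Sigma')/\det(\varrho^2I+\Sigma)$ is bounded above and below. By (14), the Metropolis–Hastings ratio is bounded below on the event (15).

*Part II: Overlap.* Let $\delta\le h$ be the coordinate distance and $v=m_1-m_2$. Then $|v|_{\mathscr H}\lesssim\delta$ and $|\mathcal G(m_1)-\mathcal G(m_2)|\le\sigma\delta$. Since $\sigma\le\varrho$ and $\delta\lesssim\varrho$, Taylor's formula gives
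$$
|J_1v|\lesssim\varrho\delta,\qquad|r_1-r_2|\lesssim\varrho\delta/\sigma,\qquad\|J_1-J_2\|\lesssim\delta.\tag{16}
$$
Let $|v|_1^2=|v|_{\mathscr H}^2+\varrho^{-2}|J_1v|^2$. This is the Cameron–Martin norm of $\mathcal K(m_1)$, up to equivalence in the case of pCN and MALA.

From (2) and (16), $|J_1^*a_1-J_2^*a_2|_{\mathscr H}\lesssim\delta(1+\varrho^3/\sigma^2)$. Since $1-s\le h^2$, the proposal means differ in the norm $|\cdot|_1$ by at most
$$
C\delta\big(1+h^2/\varrho+h^2\varrho^2/\sigma^2\big)\lesssim\delta.
$$
The two precision forms differ by a form of rank at most $2d_y$, bounded by $C(\delta/\varrho)|\cdot|_1^2$. The proposals therefore differ only in a factor of dimension at most $2d_y+1$. The Gaussian relative entropy formula and Pinsker's inequality give
$$
\|\mathcal Q(m_1,\cdot)-\mathcal Q(m_2,\cdot)\|_{\rm TV}\le1/4
$$
when $\delta/h$ is small enough. After restriction to the events (15), the proposals still share mass at least $1/2$. Part I completes the proof. ∎

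**Proof of Theorem 7.**

*Part I: Upper bound.* Assume (12). Lemmas 10 and 11 bound the acceptance rate below. For the mixing time we use the conductance method of Lovász and Simonovits (1993); see Andrieu et al. (2024) for its use with pCN.

Fix $\eta\in(0,1/2)$ and the cells of Lemma 10. For a Borel set $S$, let $\mathcal F(S)=\int_SP(m,S^c)\,\mu_\sigma(\mathrm dm)=\mathcal F(S^c)$. In a cell $V$, with $c$ from Lemma 11, define
$$
S_1=\{m\in V\cap S:P(m,S^c)<c/2\},\qquad S_2=\{m\in V\setminus S:P(m,S)<c/2\}.
$$
These sets have coordinate distance at least $ch$. The rest of $V$ has mass at most $4\mathcal F(S)/c$. By (9) and (11),
$$
\min\{\mu_\sigma(V\cap S),\mu_\sigma(V\setminus S)\}\le C\mathcal F(S)/h.
$$
If the right side is less than half the smallest overlap mass, the same side of the partition attains this minimum in consecutive cells. Summing over cells then gives
$$
\min\{\mu_\sigma(S),\mu_\sigma(S^c)\}\le\eta+C_\eta\mathcal F(S)/h.
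$$
Otherwise this inequality holds trivially after increasing $C_\eta$. Hence
$$
\Phi_\eta:=\inf_{\eta<\mu_\sigma(S)\le1/2}\frac{\mathcal F(S)}{\mu_\sigma(S)-\eta}\ge\frac{h}{C_\eta}.
$$
For a lazy reversible chain with atomless stationary law and $\nu\le W\mu_\sigma$, Lovász and Simonovits (1993, Corollary 1.5) give
$$
\|\nu P^N-\mu_\sigma\|_{\rm TV}\le W\eta+W(1-\Phi_\eta^2/2)^N.
$$
Taking $\eta=\varepsilon/(2W)$ yields $T(\varepsilon,W)\lesssim h^{-2}$.

*Part II: Lower bound.* Assume (12). Fix $m_0\in\mathcal G^{-1}(y)$ and let $F(m)=(1-\|m-m_0\|/\delta)_+$. Choose $\delta$ so small that the support of $F$ lies in a chart on which $\Sigma^{-1}$ is bounded, and omits a point of the level set. By (9), the mean and variance of $F$ are bounded away from zero.

On the support, $\mathbb E\|m'-m\|^2\lesssim h^2(1+|r|^2)$. Reversibility and (9) give $\langle F,(I-P)F\rangle_{L^2(\mu_\sigma)}\lesssim h^2$. Since $P$ is positive semidefinite, the spectral theorem gives
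$$
\langle F,P^NF\rangle_{L^2(\mu_\sigma)}-\mu_\sigma(F)^2\ge\operatorname{Var}_{\mu_\sigma}(F)-CNh^2.
$$
The warm start $\nu=F\mu_\sigma/\mu_\sigma(F)$ therefore stays a fixed total variation distance from equilibrium for all $N\le ch^{-2}$.

*Part III: Vanishing acceptance.* Let $\Xi(\mathrm dm,\mathrm dm')=\mu_\sigma(\mathrm dm)\mathcal Q(m,\mathrm dm')$, and let $\Xi^T$ be its transpose. The acceptance rate is the total mass of $\Xi\wedge\Xi^T$. For every set $\mathscr A$ of pairs, it is at most
$$
\Xi(\mathscr A)+\Xi^T(\mathscr A^c).\tag{17}
$$
Let $\mathscr U$ be the union of the cells from Lemma 10. By passing to subsequences, it suffices to treat two cases.

*Case 1: $h\varrho/\sigma\to\infty$.* Take $\mathscr A=\{m'\in\mathscr U\}$, so that $\Xi^T(\mathscr A^c)\le\eta$. For $m\in\mathscr U$, we have $\mathcal K(m)\succeq c^2\varrho^2\mathcal C$.

Fix one of the cells. We can write $m'$ as the sum of $ch\varrho\,\xi_E$ and an independent term, where $\xi_E$ is standard Gaussian on the space $E$ of its chart. Conditioning on the independent term fixes the $z$-coordinate. The corresponding slice of the cell has diameter $O(\sigma)$. Summing over cells gives
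$$
\mathcal Q(m,\mathscr U)\lesssim\big(\sigma/(h\varrho)\big)^{d_y}\to0.
$$
Thus (17) is at most $2\eta+o(1)$.

*Case 2: $h\varrho\lesssim\sigma$ and $h/\varrho\to\infty$.* Here $\varrho\to0$. Take $\mathscr A=\{|J'(m'-m)|\le Rh\varrho\}$. Applying (13) to the reverse move gives $\Xi^T(\mathscr A^c)\le2\eta$ for large $R$.

We claim that the proposal probability of $\mathscr A$ tends to zero uniformly over $m\in\mathscr U$. By compactness, it suffices to consider sequences with $m\to m_0\in\mathcal G^{-1}(y)$, $h\to h_0$, and $\kappa\to\kappa_0$. With $\xi\sim\mu$, realize the noise as
$$
\zeta=\xi-J^*\Sigma^{-1}\big(I-\varrho(\varrho^2I+\Sigma)^{-1/2}\big)J\xi.
$$
Let $\Pi=I-J^*\Sigma^{-1}J$, evaluated at $m_0$. Since $\kappa\varrho^2/\sigma\to0$, the vector $(m'-m)/h$ converges to $v=\Pi(\xi-\kappa_0m_0)$. This Gaussian vector has full support in $\ker J(m_0)$.

By (13), $J(m'-m)/h^2\to0$ in probability. Therefore, in probability,
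$$
h^{-2}J'(m'-m)\to\mathcal R(v):=\int_0^1D^2\mathcal G(m_0+\tau h_0v)[v,v]\,\mathrm d\tau.
$$
The map $\mathcal R$ is analytic on $\ker J(m_0)$, and its quadratic Taylor term is nonzero by Lemma 1.

Its zero set has probability zero. To see this, fix a countable subset of $\mathscr H\cap\ker J(m_0)$ that is dense in $\ker J(m_0)$. By analyticity, every zero lies in a set $\{\phi=0,\ \partial_e\phi\ne0\}$, where $\phi$ is a derivative of some order, possibly zero, of a component of $\mathcal R$, and all directions belong to that subset. Each of these countably many sets meets every line parallel to $e$ in a countable set, so it is Gaussian null.

Since $h^2/(h\varrho)\to\infty$, the claim follows. Thus (17) is at most $3\eta+o(1)$. In both cases $\eta$ is arbitrary, which proves the second assertion. ∎

**Proof of Corollary 8.** The delayed acceptance kernel is $\mu_\sigma$-reversible, so it suffices to establish Lemma 11 for it.

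On compact sets, the surrogate has bounded first and second derivatives, and $\widetilde\Sigma^{-1}$ is bounded for small $\sigma$. Its normalized residual $\widetilde r$ differs from $r$ by $O(1)$. Part I of the proof of Lemma 11 therefore applies to the first stage. On the event (15), the true and surrogate misfits at both $m$ and $m'$ are bounded. Hence the second-stage ratio is bounded below as well.

In Part II, the Jacobian hypothesis gives $|\widetilde J_1v|\le|J_1v|+C\varrho\delta\lesssim\varrho\delta$. Taylor's formula then gives $|\widetilde r_1-\widetilde r_2|\lesssim\varrho\delta/\sigma$. So (16) holds for the surrogate, and the overlap estimate follows. Part I of the proof of Theorem 7 now applies. ∎
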